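# An Expected Polynomial Algorithm for the Lossy Battery Charging Problem with Perturbed Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The battery charging problem asks for the most profitable schedule of a storage device that cannot charge and discharge at once. Its known shortest path algorithm needs constant rate limits and no self-discharge. We remove both restrictions when the prices carry independent noise. If the relative noise level and the round-trip efficiency are at least inverse polynomial, a schedule that is exactly optimal for the realized prices can be found in expected polynomial time. The nominal prices and all other data are arbitrary. The same holds with ramp limits, continuous piecewise linear revenues, scenario trees, or a fixed number of linearly coupled reservoirs. These results come from a general theorem on separable continuous piecewise linear objectives over polytopes: exact solvability under price noise is equivalent to the existence of an additive approximation scheme.

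**Keywords:** Battery Energy Storage, Self-Discharge, Smoothed Analysis, Global Optimization.

## 1 Introduction

Storage earns money by moving energy from cheap periods to expensive ones. Negative prices make it hard to schedule, because a linear model will then charge and discharge together in order to be paid for wasting energy. Forbidding this gives the battery charging problem

$$
\begin{aligned}
\max\ & \sum_{t=1}^T (P_t^d d_t-P_t^c c_t)\\
\text{s.t. }& s_t=\eta s_{t-1}+c_t-d_t,\qquad \underline S\le s_t\le\overline S, && t=1,\dots,T,\\
&0\le c_t\le \overline C,\qquad 0\le d_t\le\overline D,\qquad c_td_t=0, && t=1,\dots,T,\\
&s_0=S_{\rm init},\qquad s_T=S_{\rm final}.
\end{aligned}\tag{1}
$$

Here $c_t$ and $d_t$ are the amounts charged and discharged, $s_t$ is the state of charge, and $\eta$ is the fraction of stored energy that survives one period.

Bakhshi and Ostrowski [1] solve (1) in polynomial time when $\eta=1$. They leave the case $\eta\ne1$ open and note that piecewise linear prices make the problem NP-hard. They also report that a commercial solver handles random negative prices at once, but stalls on constant negative prices with 37 periods. This suggests that variation in the prices matters more than the physical data. We prove that a small amount of independent variation suffices for polynomial expected time, even for NP-hard extensions of (1).

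Put $x_t=d_t-c_t$, so that $d_t=x_t^+$ and $c_t=x_t^-$. The constraints become linear, and (1) is a special case of

$$
\mathrm{OPT}(p)=\max_{z\in Q} f_p(z),\qquad f_p(z)=a^\top z+\sum_{j=1}^n\big(h_j(x_j)+p_j\,g_j(x_j)\big). \tag{2}
$$

In (2), $Q$ is a nonempty rational polytope and $x_1,\dots,x_n$ are some of the coordinates of $z$, called the *priced variables*. The functions $h_j$ and $g_j$ are continuous and piecewise linear, with no concavity assumed. The slopes of $h_j$ lie in $[-1,1]$, those of $g_j$ lie in $[\gamma,1]$ for some $\gamma>0$, and $p_j\in[-1,1]$. The vector $a$ is unrestricted. After scaling, two price models for (1) fit this form.

- *Additive noise.* Both prices of period $t$ are nominal values shifted by $p_t$. Then $h_t$ is the nominal profit, $g_t(x)=x$ and $\gamma=1$.
- *Market price.* We have $P^c_t=p_t$ and $P^d_t=\gamma p_t$, where $\gamma$ is the round-trip efficiency. Then $h_t=0$ and $g_t(x)=\gamma x^+-x^-$.

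Only $p$ is random. Its coordinates are independent, and each is unlikely to fall in any given interval of length $\delta$ (Definition 1). Our main result, Corollary 1, concerns polytopes made of stages linked by a fixed number of state variables. For these, (2) is solved exactly in expected time polynomial in the input length and $1/(\gamma\delta)$. This includes (1) with any $\eta$ and with time-dependent data. The proof has two parts: an approximation scheme for such polytopes (Theorem 2), and a general conversion of approximation schemes into exact algorithms (Theorem 3).

Earlier guarantees for storage take other forms. Bansal and Günlük [2] give exact algorithms for lossless warehouse problems, and an approximation scheme when the bounds depend on time. Prat, Lusby and Pinson [3] give conditions under which the linear relaxation is exact. Morales [4] derives strong valid inequalities, and observes that the network of [1] can grow exponentially under self-discharge or time-dependent limits. We know of no published exact algorithm with a polynomial guarantee that covers every $\eta$ and prices of both signs.

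Our model is smoothed analysis in the sense of Spielman and Teng [5]. The closest results are due to Beier and Vöcking [6], who showed that a binary problem has polynomial smoothed complexity exactly when it has a randomized pseudopolynomial algorithm. Röglin and Vöcking [7] extended this to integer variables of polynomial range, and Röglin and Teng [8] obtained polynomial expected time. Like the isolation lemma [9], these arguments need distinct solutions to differ noticeably in some perturbed coordinate.

That property fails in (1). The noise multiplies continuous quantities, and schedules with different charging modes can be arbitrarily close. Theorem 3 is a counterpart of [6, 8] for continuous variables. Two other related results have different scope. Kelner and Nikolova [10] treat smoothed nonconvex objectives of constant rank, whereas the rank here grows with $T$. Bienstock and Muñoz [11] approximate problems of bounded treewidth, but allow small constraint violations.

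Section 2 proves the general results. Section 3 shows that ordinary dynamic programming suffices for a single battery with constant limits. Section 4 shows that the main assumptions are needed, and Section 5 concludes.

## 2 Near-Optimality Conditions and Algorithms

Let $B_j$ be a nonempty finite set containing the breakpoints of $h_j$ and $g_j$, and let $K=\sum_j|B_j|$. For (1) we have $B_t=\{0\}$ and $K=T$. In this section all data are rational, and $L$ bounds the encoding length of the instance for every outcome of the prices.

**Definition 1.** *Let $1/\delta$ be a positive integer. The prices are $\delta$-spread if $p_1,\dots,p_n$ are independent and each lies in any given interval of length $\delta$ with probability at most $1/(4K)$.*

For example, let $1/\sigma$ be an integer and let an adversary choose an interval of length $\sigma$ for each price. If each price is drawn independently and uniformly from $4K$ equally spaced points spanning its interval, the prices are $\sigma/(4K)$-spread. We call this *noise of width $\sigma$*. Independent prices with densities at most $\phi$, rounded finely enough, are $\delta$-spread with $1/\delta=O(K\phi)$.

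We now divide the range of each priced variable at random points near its breakpoints. Let $M$ be the smallest power of two exceeding $2/\delta$.

**Definition 2.** *To cut $x_j$ at scale $R$, draw $i$ uniformly from $\{1,\dots,M\}$ and place thresholds at $b\pm iR/M$ for every $b\in B_j$. The distinct thresholds divide the line into closed intervals. An uncut variable has a single interval, which covers its range. A cell is a product of one interval for each priced variable. A cell is $r$-live if it contains the priced coordinates of some $z\in Q$ with $f_p(z)\ge \mathrm{OPT}(p)-r$.*

After a cut at scale $R$, an interval that contains $b\in B_j$ lies in $[b-R,b+R]$. On every interval that avoids $B_j$, both $h_j$ and $g_j$ are affine.

**Theorem 1.** *Let the prices be $\delta$-spread. Suppose each priced variable is either uncut or cut at a fixed scale $R_j\ge R$, with the cuts independent of each other and of the prices. If $0\le r<\gamma\delta R/M$, the expected number of $r$-live cells is at most $e^2$.*

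*Proof.* Label the thresholds by the triples $(j,b,\pm)$. There are at most $2K$ labels. Encode a cell by the binary vector that records on which side of each threshold it lies. Distinct cells have distinct vectors.

A family of binary vectors *shatters* a set of coordinates if its restrictions to that set take all possible values. Pajor's lemma [12] states that a family $\mathcal F$ shatters at least $|\mathcal F|$ sets, counting the empty set. It therefore suffices to bound the expected number of label sets shattered by the live cells.

A shattered set has at most one label for each variable, since a cell cannot lie to the left of the smaller of two thresholds and to the right of the larger. Fix such a set of $k$ labels, and let $J$ be its set of variables. Its thresholds can be written as
$$\theta_j=\theta_j^0+i_jR_j/M,\qquad j\in J,$$
where the $\theta_j^0$ are constants and the $i_j$ are independent and uniform on $\{0,\dots,M-1\}$.

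If the set is shattered, the following event $E$ occurs: for every choice of the inequalities $x_j\le\theta_j$ or $x_j\ge\theta_j$, $j\in J$, some $z\in Q$ satisfies them and has $f_p(z)\ge\mathrm{OPT}(p)-r$. We show that $\Pr[E]\le K^{-k}$.

Condition on the prices outside $J$, and consider two outcomes $(p,\theta)$ and $(p',\theta')$ in $E$. For the first outcome, take a near-optimal $z$ with $x_j\ge\theta_j$ when $p'_j\ge p_j$, and $x_j\le\theta_j$ otherwise. Since $g_j$ is increasing,
$$\mathrm{OPT}(p')\ge f_{p'}(z)\ge \mathrm{OPT}(p)-r+\sum_{j\in J}(p'_j-p_j)\,g_j(\theta_j).$$
Exchanging the two outcomes and adding the inequalities gives
$$\sum_{j\in J}(p_j-p'_j)\big(g_j(\theta_j)-g_j(\theta'_j)\big)\ge-2r. \tag{3}$$

Next we use a discrete form of Minty's parametrization of monotone sets [13]. Put $q_j=\lfloor(p_j+1)/\delta\rfloor\in\{0,\dots,M-1\}$, and suppose that the two outcomes satisfy $i+q=i'+q'$ on $J$. Let $k_j=|q_j-q'_j|=|i_j-i'_j|$.

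If $k_j=0$, the $j$th term of (3) vanishes. Otherwise the price and the threshold move in opposite directions, by at least $(k_j-1)\delta$ and $k_jR/M$ respectively. In both cases the term is at most
$$-\gamma\delta\,k_j(k_j-1)R/M\le0.$$
Since $r<\gamma\delta R/M$, inequality (3) forces $k_j\le1$ for every $j$.

Hence, within $E$, fixing the vector $i+q$ leaves at most two possible values for each $q_j$. The vector $i+q$ has at most $(2M)^k$ values. Each value of $q_j$ has probability at most $1/(4K)$, and each value of $i$ has probability $M^{-k}$. By independence,
$$\Pr[E]\le(2M)^k\Big(\frac{2}{4K}\Big)^kM^{-k}=K^{-k}.$$
Summing over all label sets gives at most $(1+1/K)^{2K}\le e^2$. □

### 2.1 Optimizing Over One Cell

Within a cell, only the variables near a breakpoint contribute nonlinear terms. We need an approximation whose error is proportional to their ranges, however much the linear part of the objective varies.

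**Definition 3.** *Let $\Delta$ be the largest range over $Q$ of a priced variable, with $\Delta=0$ if there is none. An approximation scheme takes any instance of (2) and $\varepsilon\in(0,1]$, and returns $z\in Q$ with $f_p(z)\ge\mathrm{OPT}(p)-\varepsilon\Delta$. It runs in time polynomial in $L$ and $1/\varepsilon$. A randomized scheme must always be correct, and its time is measured in expectation.*

**Definition 4.** *A description of $Q$ has width $w$ if it has the following form. The variables are partitioned into blocks $z_v$, indexed by the nodes of a tree of maximum degree at most three. Each block lies in a polytope $Q_v$ and has at most $w$ priced variables. Each edge $e=uv$ carries at most $w$ equations $A_{eu}z_u=A_{ev}z_v$. There are no other constraints.*

The dimension and the number of constraints of a block are unrestricted.

**Theorem 2.** *For every fixed $w$, the instances of width $w$ have a deterministic approximation scheme.*

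*Proof.* Let $m$ be the number of blocks. We may assume $n\ge1$, since otherwise (2) is a linear program. Add to each block the minimum and maximum over $Q$ of its priced variables as explicit bounds. Each function $h_j+p_jg_j$ is 2-Lipschitz, so within these bounds their sum varies by at most $\Omega=2n\Delta$.

*Step 1: confining the linear part.* Compute $a^*=\max_{z\in Q}a^\top z$. Every optimal solution satisfies
$$a^*-\Omega\le a^\top z\le a^*.$$
We impose this condition without destroying the tree structure. Root the tree. For each edge $e$ from a parent $u$ to a child $v$, add a variable $y_e$ to block $u$, and add to $e$ the equation
$$y_e=a_v^\top z_v+\sum_{e'\text{ from }v\text{ to a child}}y_{e'}.$$
Let $\lambda$ be the analogous right-hand side at the root, and add $a^*-\Omega\le\lambda\le a^*$ to the root block.

Call the new blocks $Q'_v$ and the new feasible set $Q'$, and continue to write $z$ for the extended vector. The set $Q'$ is a polytope containing every optimal solution. Padding with zero rows, we may assume that each edge carries exactly $w+1$ equations.

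The function
$$\Phi=\lambda+\sum_j\big(h_j(x_j)+p_jg_j(x_j)\big)$$
is a sum of functions of single blocks, and it equals $f_p$ on $Q'$. For any $z,z'\in\prod_vQ'_v$ and $\nu\in[0,1]$,
$$\Phi\big((1-\nu)z+\nu z'\big)\ge\Phi(z)-2\nu\Omega. \tag{4}$$
Indeed, $\lambda$ changes by at most $\nu\Omega$, and each $x_j$ changes by at most $\nu\Delta$.

*Step 2: tiling the states.* Put $G=\lceil2^{w+3}mn/\varepsilon\rceil$ and $\mu=2^{w+1}/G$. For an edge $e=uv$, let
$$P_e=\{A_{eu}z_u:z\in Q'\}\subset\mathbb R^{w+1},\qquad D_e=P_e-P_e.$$
We cover $P_e$ by at most $G^{w+1}$ polytopes, called tiles, so that two points of the same tile differ by an element of $\mu D_e$. The construction is similar to that of a barycentric spanner [14].

Start with the coordinate functionals $\ell_1,\dots,\ell_{w+1}$. For $i=1,\dots,w+1$, find $\xi_i\in D_e$ maximizing $\ell_i$, using two linear programs over $Q'$, and put $\omega_i=\ell_i(\xi_i)$. If $\omega_i=0$, take $\xi_i=0$. Otherwise subtract multiples of $\ell_i$ from the later functionals so that they vanish at $\xi_i$.

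The final functionals form a basis. They satisfy $\ell_i(\xi_k)=0$ for $k<i$, and $|\ell_i|\le\omega_i$ on $D_e$. Divide the range of $\ell_i$ over $P_e$, which has length $\omega_i$, into $G$ equal parts. A tile is obtained by confining each $\ell_i$ to one part.

Let $\xi$ be the difference of two points of a tile, so that $|\ell_i(\xi)|\le\omega_i/G$. Solve
$$\ell_i(\xi)=\alpha_i\omega_i+\sum_{k>i}\alpha_k\ell_i(\xi_k)$$
in decreasing order of $i$. When $\omega_i=0$ both sides vanish, and we take $\alpha_i=0$. Then $\xi=\sum_i\alpha_i\xi_i$ and $|\alpha_i|\le1/G+\sum_{k>i}|\alpha_k|$, so $\sum_i|\alpha_i|\le\mu$. Since $D_e$ is convex and symmetric, $\xi\in\mu D_e$.

*Step 3: a relaxed problem.* Maximize $\Phi$ over $\prod_vQ'_v$, requiring for each edge only that $A_{eu}z_u$ and $A_{ev}z_v$ lie in a common tile. Every point of $Q'$ qualifies, so a maximizer $z^0$ has $\Phi(z^0)\ge\mathrm{OPT}(p)$.

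To compute $z^0$, consider each block and each choice of tiles on its at most three edges. Enumerating the linear pieces of the priced variables solves this local problem with at most $(K+1)^w$ linear programs. Dynamic programming over the tree then selects the tiles.

*Step 4: restoring feasibility.* For an edge $e=uv$, Step 2 gives points $z',z''\in Q'$ with
$$A_{eu}z^0_u-A_{ev}z^0_v=\mu\,(A_{eu}z''_u-A_{eu}z'_u).$$
They can be found by linear programming. Let $z^e$ agree with $z'$ on the side of $e$ containing $u$, and with $z''$ on the other side. Then $z^e$ satisfies all block constraints and all equations on edges other than $e$. Its residual on $e$ is $-1/\mu$ times that of $z^0$. Therefore
$$z=\frac{z^0+\mu\sum_e z^e}{1+\mu(m-1)}$$
satisfies every equation. It satisfies the block constraints by convexity, so $z\in Q'$. By (4),
$$f_p(z)\ge\Phi(z^0)-2\mu m\Omega\ge\mathrm{OPT}(p)-\varepsilon\Delta.$$

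For fixed $w$ we solve polynomially many linear programs. Step 2 has only $w+1$ successive rounds, so all numbers have polynomial length. □

### 2.2 Optimizing Over All Cells

Consider a class of polytopes, each given with its priced variables. Call the class *closed* if it is preserved by adding bounds on priced variables and by declaring a priced variable unpriced. The polytopes of width $w$ form a closed class.

**Theorem 3.** *For problem (2) over a closed class, the following are equivalent.*

*(a) There is an approximation scheme, possibly randomized.*

*(b) There is a randomized algorithm that, given $\delta$, always returns an optimal solution, and whose expected time is polynomial in $L$ and $1/(\gamma\delta)$ whenever the prices are $\delta$-spread. The expectation is over the prices and the algorithm's random choices.*

*Proof.* Assume (a). The breakpoints divide $Q$ into polytopes on which $f_p$ is affine, so some optimal solution $z^*$ is a vertex of one of them. These vertices have polynomial encoding length [15, Chapter 10]. We can therefore compute numbers
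$$R_0\le2^{\mathrm{poly}(L)},\qquad R_{\min}\ge2^{-\mathrm{poly}(L)},$$
independent of $p$, with two properties. First, $|x_j|\le R_0$ on $Q$. Second, for every such vertex and every $b\in B_j$,
$$|x_j-b|\le R_{\min}\quad\Longrightarrow\quad x_j=b. \tag{5}$$

The algorithm maintains a list of cells. Initially all variables are uncut, and the list consists of $[-R_0,R_0]^n$. It runs phases with $R=R_0,R_0/2,R_0/4,\dots$, ending with the first phase in which $R\le R_{\min}$. In a phase, it sets $r=\gamma\delta R/(3M)$ and performs the following step for $j=1,\dots,n$.

1. Discard the old thresholds of $x_j$, and cut $x_j$ at scale $R$ using fresh randomness.
2. In each listed cell, replace the interval of $x_j$ by each of its new intervals in turn. Remove duplicates and cells that miss $Q$.
3. In each resulting cell, find a feasible point whose value is within $r$ of the best value in that cell.
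4. Keep the cells whose computed value is within $r$ of the largest value computed in this step.

To carry out item 3, add the bounds of the cell to $Q$. If the interval of a variable avoids its breakpoints, move its affine term into $a^\top z$, dropping the constant, and declare it unpriced. Each remaining variable is cut at scale $R$ or $2R$, or is still uncut in the first phase. Thus $\Delta\le4R$, and it suffices to call the scheme with
$$\varepsilon=\frac{\gamma\delta}{12M}=\Theta(\gamma\delta^2).$$
This accuracy is the same in every phase.

After the last phase, treat each listed cell as follows. Whenever the interval of $x_j$ contains a point $b\in B_j$, fix $x_j$ at such a point. The objective is now affine on what remains of the cell. Solve these linear programs and return the best solution.

*Correctness.* Some listed cell always contains $z^*$. This is true initially and is preserved by item 2. A cell containing $z^*$ has computed value at least $\mathrm{OPT}(p)-r$, so it survives item 4.

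In the final such cell, an interval containing $b\in B_j$ lies within $R_{\min}$ of $b$. By (5), $x_j^*=b$. Hence $z^*$ is feasible for one of the final linear programs.

*Running time.* The largest value computed in a step is at least $\mathrm{OPT}(p)-r$, so every cell kept is $2r$-live. The current cuts have scale at least $R$, and they are independent of each other and of the prices. Since $2r<\gamma\delta R/M$, Theorem 1 bounds the expected length of the list after every step by $e^2$.

In the step for $x_j$, a listed cell produces at most $2|B_j|+1$ cells. A phase therefore makes $O(K)$ calls to the scheme in expectation. There are polynomially many phases, and each call has input length polynomial in $L$ and $\log M$. This proves (b).

Conversely, assume (b), and take an instance with $n\ge1$ and an accuracy $\varepsilon$. Put $\sigma=1/\lceil2n/\varepsilon\rceil$, and draw $p'_j\in[0,\sigma]$ as noise of width $\sigma$. The objective
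$$\tfrac12f_p(z)+\sum_jp'_jx_j$$
has the form (2) with $\gamma=1$, so (b) maximizes it in expected time polynomial in $L$ and $1/\varepsilon$. The added term varies by at most $n\sigma\Delta$ over $Q$. The maximizer is therefore within $2n\sigma\Delta\le\varepsilon\Delta$ of $\mathrm{OPT}(p)$. □

**Corollary 1.** *For fixed width $w$ and $\delta$-spread prices, problem (2) can be solved exactly in expected time polynomial in $L$ and $1/(\gamma\delta)$.*

*Proof.* Combine Theorems 2 and 3. □

**Corollary 2.** *With $\delta$-spread prices in either model of Section 1, the following problems can be solved exactly in expected time polynomial in $L$ and $1/(\gamma\delta)$.*

*(i) Problem (1) with arbitrary time-dependent factors $\eta_t>0$, rate limits, state bounds and inflows.*

*(ii) Problem (i) with ramp limits on $|x_t-x_{t-1}|$, and with any continuous piecewise linear revenues $h_t$ having slopes in $[-1,1]$.*

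*(iii) A fixed number of devices as in (ii), with a separate random price for each device and period, coupled by linear constraints on their states and net flows within each period. The flow of one device may enter the balance of another, as in a reservoir cascade.*

*(iv) The expected-profit version of (i) on an explicitly given scenario tree, with a separate random price at each node.*

*Proof.* For (i), use one block $(s_{t-1},x_t,s_t)$ per period, and equate the two copies of each state. The width is 1. For (ii), also pass $x_t$ to the next block, which gives width 2. With $k$ devices the width is $2k$.

For (iv), use one block per node. Replace any high-degree branching by a binary tree of blocks that copy the state. At a node of probability $\pi>0$, take $\pi x$ as the priced variable. The profit is positively homogeneous in both price models, so the objective has the form (2). □

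## 3 Simplifications for a Single Battery with Constant Limits

The polynomial in Corollary 1 has high degree. For (1) itself, a simpler algorithm has a moderate bound. Consider the market price model, with $g(x)=\gamma x^+-x^-$. Let $V_t(s)$ be the best profit obtainable after period $t$ from a state $s\in[\underline S,\overline S]$. Then $V_T$ is defined only at $S_{\rm final}$, and
$$V_{t-1}(s)=\max_{-\overline C\le x\le\overline D}\big\{p_tg(x)+V_t(\eta s-x)\big\}. \tag{6}$$
Each $V_t$ is piecewise linear on an interval.

Exact recursions of this kind are familiar in lot sizing [16]. We bound the number of pieces, in the spirit of the knapsack analysis in [17]. The distinction between full and partial periods comes from [1].

**Theorem 4.** *Let $0<\eta\le1$, let $\overline C,\overline D>0$, and put $\kappa=(\overline S-\underline S)/\min\{\overline C,\overline D\}$. Suppose the market prices are independent with densities at most $\phi$ on $[-1,1]$. Then each $V_t$ has $O(T^3(1+\phi\kappa/\gamma))$ pieces in expectation. Recursion (6) solves (1) exactly with $O(T^4(1+\phi\kappa/\gamma))$ expected arithmetic operations.*

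*Proof.* We bound the pieces of $V=V_0$, since the other functions correspond to shorter horizons. Call period $\tau$ *partial* if $x_\tau\notin B=\{-\overline C,0,\overline D\}$. For $b\in B$, let $V^{\tau,b}$ be the value function under the extra constraint $x_\tau=b$. Its domain is an interval, possibly empty, that does not depend on the prices.

*These functions and $V$ are 1-Lipschitz.* Take an optimal schedule $(x_t,s_t)$ from $s$, and any feasible schedule $(x'_t,s'_t)$ from $s'>s$. Define
$$e_0=s'-s,\qquad e_t=\max\{0,\min\{\eta e_{t-1},\,s'_t-s_t\}\}.$$
The state $s_t+e_t$ lies between $s_t$ and $s'_t$. The corresponding action is $x_t+\eta e_{t-1}-e_t\ge x_t$.

If this action exceeds $x_t$, then $e_{t-1}\le s'_{t-1}-s_{t-1}$ and $e_t\ge s'_t-s_t$, so the action is at most $x'_t$. The new schedule is therefore feasible from $s'$, including any constraint $x_\tau=b$. Its actions differ from the old ones by
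$$\sum_t(\eta e_{t-1}-e_t)\le s'-s$$
in total, and each profit function is 1-Lipschitz. The case $s'<s$ is symmetric.

*Few intervals are needed to fix the non-partial actions.* For distinct $b,b'\in B$, on the common domain we have
$$V^{\tau,b}(s)-V^{\tau,b'}(s)=H(s)+p_\tau\big(g(b)-g(b')\big), \tag{7}$$
where $H$ is piecewise linear, 2-Lipschitz and independent of $p_\tau$. Condition on the other prices. A piece of $H$ of length $\ell$ contains a zero of (7) with probability at most $2\ell\phi/(\gamma|b-b'|)$, and almost surely contains at most one. The expected number of zeros is thus at most $2\phi\kappa/\gamma$.

Divide the domain of $V$ at all these zeros and at the endpoints of the domains of the $V^{\tau,b}$. The expected number of resulting open intervals is at most
$$1+6T+6T\phi\kappa/\gamma.$$
Fix one such interval $I$. For each $\tau$, at most one $b\in B$ occurs as $x_\tau$ among optimal schedules starting in $I$. If two values occurred, (7) would be defined throughout $I$ and would have a zero there.

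*Each interval carries $O(T^2)$ pieces.* For a schedule, let $t^*$ be the first period that ends at $\underline S$ or $\overline S$, or $T$ if there is none. Call $s\in I$ *rigid* if some optimal schedule from $s$ has no partial period among $1,\dots,t^*$. Such an $s$ is determined by $t^*$ and $s_{t^*}$, so $I$ contains at most $2T$ rigid points.

At any other $s\in I$, an optimal schedule has a partial period $\tau\le t^*$. For small $\zeta$ of either sign, we can change $s$ by $\zeta$ and $x_\tau$ by $\eta^\tau\zeta$. The states in periods $1,\dots,\tau-1$ stay within their bounds, and the later states do not change. Hence
$$V(s+\zeta)\ge V(s)+\eta^\tau p_\tau\,g'(x_\tau)\,\zeta.$$
So $V$ has no concave kink at $s$, and if it is differentiable there, its slope is one of $2T$ numbers. Between consecutive rigid points, $V$ is therefore convex with at most $2T$ pieces. Thus $I$ carries at most $2T(2T+1)$ pieces, which proves the first claim.

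For each sign of $x$, recursion (6) amounts to a sliding-window maximum of $V_t$ plus a linear function. This maximum is attained at an end of the window or at a breakpoint inside it. A sweep with a monotone queue computes it in time linear in the number of pieces, and the two results are merged in linear time. Summing over $t$ proves the second claim. □

## 4 Hardness Results

The next theorem shows that Corollary 1 covers NP-hard problems and that its two main restrictions are needed. Both reductions are elementary.

**Theorem 5.** *Unless $\mathrm{NP}=\mathrm{ZPP}$, the following hold for $\delta$-spread prices.*

*(a) No exact algorithm has expected time polynomial in $L$ and $\log(1/\delta)$, even for one battery with $\eta=1$, $\gamma=1/2$ and time-dependent rate limits.*

*(b) No exact algorithm for (2) with unrestricted width has expected time polynomial in $L$ and $1/\delta$, even when $\gamma=1$.*

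*Proof.* (a) Take a Partition instance $b_1,\dots,b_T$ of positive integers with sum $A$. Set
$$\overline C_t=\overline D_t=b_t,\qquad [\underline S,\overline S]=[0,2A],\qquad S_{\rm init}=S_{\rm final}=A.$$
Every schedule has $\sum_tc_t=\sum_td_t$. At the constant market price $-1$, its profit is $\frac12\sum_tc_t$. The optimum is $A/4$ if an equal partition exists, and at most $(A-1)/4$ otherwise.

Noise of width $\sigma=1/(10A)$ on $[-1,-1+\sigma]$ changes every profit by at most $1/10$. The perturbed optimum therefore still decides the instance, and $\log(1/\delta)$ is polynomial in its size.

(b) Given a graph with $n$ edges, use a variable $y_u\in[0,1]$ for each vertex and a priced variable $x_{uv}=y_u-y_v$ for each edge. Take $h_{uv}(x)=|x|$, $g_{uv}(x)=x$ and $a=0$. At $p=0$ the objective is convex in $y$, so its maximum is the size of a maximum cut.

Noise of width $1/(3n)$ on $[0,1/(3n)]$ changes the optimum by at most $1/3$. Rounding recovers the cut size, and $1/\delta=12n^2$. □

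## 5 Discussion and Conclusion

We have shown that independent price noise of inverse polynomial size makes the battery charging problem exactly solvable in expected polynomial time, provided the round-trip efficiency is at least inverse polynomial. The self-discharge, the rate limits and the state bounds may be arbitrary. The reason is that, at every scale, only a constant expected number of cells contain a near-optimal schedule. An approximation scheme of fixed relative accuracy can then follow the optimum down to the scale at which linear programming identifies it. The hard instances of Theorem 5(a) have almost constant negative prices, in agreement with the experiments of [1].

Two features of the result are useful in applications.

- The nominal prices may be random and strongly correlated. It is enough that the prices are $\delta$-spread after conditioning on them.
- The distribution affects only the running time. The algorithms return an optimal schedule for every price vector, even if $\delta$ is misjudged.

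The result also has limits.

- It does not settle the worst-case complexity of (1) for $\eta\ne1$, and it gives no description of the convex hull.
- It needs a continuous objective and constraints that are linear in the net flows. This excludes fixed charges and positive minimum rates. It also excludes general network constraints on the grid-side power of several inefficient batteries.
- We have not tested the algorithms computationally. Recursion (6) is the natural candidate for implementation, while the general scheme of Theorem 2 is mainly a proof of polynomiality.

## Bibliography

[1] M. Bakhshi and J. Ostrowski. A polynomial algorithm for the lossless battery charging problem. Preprint, 2023.

[2] I. Bansal and O. Günlük. Warehouse problem with bounds, fixed costs and complementarity constraints. arXiv:2302.12136, 2023.

[3] E. Prat, R. M. Lusby, and P. Pinson. Sufficient a priori conditions for the linear relaxation of the energy storage scheduling problem. arXiv:2508.12999, 2025.

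[4] J. M. Morales. The polyhedral structure of energy storage operations: convex hull and valid inequalities. arXiv:2506.21470, 2025.

[5] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

[6] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 2006.

[7] H. Röglin and B. Vöcking. Smoothed analysis of integer programming. *Mathematical Programming*, 110, 2007.

[8] H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. In *Proceedings of FOCS*, 2009.

[9] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[10] J. A. Kelner and E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. In *Proceedings of FOCS*, 2007.

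[11] D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM Journal on Optimization*, 28, 2018.

[12] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[13] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

[14] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

[15] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[16] H.-D. Chen, D. W. Hearn, and C.-Y. Lee. A new dynamic programming algorithm for the single item capacitated dynamic lot size model. *Journal of Global Optimization*, 4, 1994.

[17] R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *Journal of Computer and System Sciences*, 69, 2004.
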